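\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{\bfseries Trading Constraints for Rounds in\\ Packing Linear Programs with Comparison Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barat, Barman, Das, and Midigeshi showed that the hidden objective of a packing linear program can be recovered by comparing its optimal solutions under chosen constraint matrices. Their algorithm uses one row of the matrix and sets the others to zero. We ask what the other rows are good for, and show that they replace adaptivity.

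Consider $n$ items whose values are distinct multiples of $\delta$ in $(0,1]$, and let $L=\lceil\log(1/\delta)\rceil$. Given $m\le n$ rows, each of capacity at most $(n-1)v_{\min}/v_{\max}$, we recover the values up to scale in polynomial time and
\[
O\Bigl(1+\frac{L}{m\log(2n/m)}\Bigr)
\]
rounds. For $m\ge4$ the algorithm makes $O(nL)$ queries in total. When $\delta\le n^{-3}$ and the capacities are at most $n-2$, this query bound is optimal, and the round bound is optimal among all algorithms that make $n^{O(1)}L$ queries. The lower bound on rounds holds even if the optimal solutions are revealed in full.

Adaptivity can also be removed altogether. If $n\ge CL^6$ and the capacities are at most $(n/C)\min\{v_{\min}/v_{\max},1/L\}$, for an absolute constant $C$, then $O(L)$ rows and one batch of $O(nL)$ random queries suffice with probability $0.9$. With one row, a single batch needs $\Omega(2^L/n^3)$ queries. Thus packing programs can be exponentially more informative than fractional knapsack.
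\end{abstract}

\section{Introduction}
A packing linear program describes an agent who chooses the most valuable bundle of divisible items subject to several budgets. A designer who controls the constraints can try to learn the agent's values by varying them. Barat, Barman, Das, and Midigeshi~\cite{BBDM} study this task under ordinal feedback. A query is a pair of matrices $\mathbf P,\mathbf Q\in[0,1]^{m\times n}$, and the oracle says which of the two induced optimal bundles is larger according to an unknown positive weight vector.

For fractional knapsack, which is the case $m=1$, they recover the values with $O(n\log(1/\delta)+B^2)$ queries, where $\delta$ is the resolution of the values and $B$ is a suitably bounded capacity. They also prove that $\Omega(n\log(1/\delta))$ queries are needed however many rows are available. They conclude that, in this model, fractional knapsack is essentially as general as packing.

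This conclusion concerns the number of queries. In the surveys that motivate the model, it also matters how many \emph{rounds} are needed, since a questionnaire is written before any of its answers are seen. The algorithm of~\cite{BBDM} runs $\lfloor B\rfloor$ binary searches one after another, and its authors name adaptivity as a direction for future work. We connect this issue with the rows that their reduction discards:
\begin{center}
\emph{Can additional constraints do the work of additional rounds?}
\end{center}
We show that they can, and determine the rate of exchange for $m\le n$.

\medskip
\noindent{\bf Our Results.}
Write $L=\lceil\log(1/\delta)\rceil$, and let $B$ be the largest of the $m$ capacities. Suppose that $m\le n$ and $B\le(n-1)v_{\min}/v_{\max}$. This is essentially the capacity condition of~\cite{BBDM}, imposed on every row. We give a deterministic polynomial-time algorithm that uses $O(1+L/(m\log(2n/m)))$ rounds (Theorem~\ref{thm:upper}). It makes $O(nL)$ queries when $m\ge4$, and $O(n^{3/2}L)$ queries otherwise. In particular, if $L\le n$, then $O(L)$ rows give a constant number of rounds with $O(nL)$ queries.

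Our second algorithm is non-adaptive (Theorem~\ref{thm:nonadaptive}). It uses $O(L)$ rows and $O(nL)$ queries, and succeeds with probability $0.9$. It requires $n\ge CL^6$ items and the stronger capacity bound $B\le\min\{nv_{\min}/(16v_{\max}),\,n/(CL)\}$.

Finally, for $\delta\le n^{-3}$ and $B\le n-2$, no randomized algorithm with $n^{O(1)}L$ queries improves on the rounds of Theorem~\ref{thm:upper} by more than a constant factor (Theorem~\ref{thm:lower}). This remains true if the oracle displays the optimal solutions. Hence, in this range, seeing the bundles saves only a constant factor in rounds over comparing them.

The last two theorems separate knapsack from packing. Take $B=1$, values within a factor of two of each other, and $L=\lfloor(n/C)^{1/6}\rfloor$. Non-adaptive recovery then takes $O(n^{7/6})$ queries with $O(n^{1/6})$ rows, and $2^{\Omega(n^{1/6})}$ queries with one row.

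\medskip
\noindent{\bf Our Techniques.}
We make the linear program carry out the binary search. First, we choose matrices under which the agent can afford almost everything. The small part left unpacked solves a covering program, and one comparison tests whether the support of its solution meets a given set (Section~\ref{sec:support}).

We then construct a covering program, called a \emph{gauge}, whose dual applies a sawtooth map $K$ times to the value of a target item (Section~\ref{sec:gauge}). Each application uses two rows and $M+1$ auxiliary items, called \emph{rulers}. The support of the optimal vertex records which linear piece of the sawtooth was used at each step. It therefore holds about $K\log M$ bits, and all of them can be read in parallel.

The main difficulty is that a packing program has no variables of known value. The rulers are themselves unknown items, and their errors can be exponentially larger than the precision we seek. We do not try to suppress these errors. Instead, we also measure each ruler against the others, in the same round. The resulting linear system is diagonally dominant, so it determines all the values simultaneously (Section~\ref{sec:decode}).

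This requires only rough prior estimates of the rulers. To dispense with even those, we replace each ruler by an order statistic of a random block of items. The linear program selects this order statistic by itself, and different blocks have nearly equal order statistics.

\medskip
\noindent{\bf Additional Related Work.}
Amin et al.~\cite{ACDKR} learn a linear utility from $O(nL)$ adaptive price queries that reveal the purchased bundle; see also Balcan et al.~\cite{BDMUV}. Both works have a single budget constraint. Cohen-Addad et al.~\cite{CA} study optimization with comparisons between members of a fixed feasible family. We know of no earlier trade-off between constraints and rounds in these models.

Parametric linear programs with exponentially many breakpoints are classical; see Murty~\cite{Murty}, the deformed products of Amenta and Ziegler~\cite{AZ}, and the recent strengthening by Black and Xue~\cite{BX}. Repeated folding appears in the polyhedral approximations of Ben-Tal and Nemirovski~\cite{BN}, whose behavior under perturbation is analyzed in~\cite{HLZ}, and in Telgarsky's sawtooth networks~\cite{Tel}. The gauge borrows this folding idea. What we add is its realization with bounded nonnegative entries and unknown auxiliary values, together with a way to decode it. Our support test extends the single-price perturbation of~\cite[Section 3.3.2]{BBDM} to sets of items and to several rows.

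\section{Notation and Preliminaries}
Logarithms are to base two. There are $n\ge2$ items with distinct unknown values $v_i\in\delta\mathbb Z\cap(0,1]$, so $L=\lceil\log(1/\delta)\rceil\ge\log n$. The resolution $\delta$ and the capacities $\mathbf b\in\mathbb Q_{>0}^m$ are known and rational. For $\mathbf P\in[0,1]^{m\times n}$, let $\mathbf x^*(\mathbf P)$ be an optimal solution of
\[
\max\{\mathbf v^\top\mathbf x:\ \mathbf P\mathbf x\le\mathbf b,\ \mathbf x\in[0,1]^n\},
\]
chosen by a fixed unknown tie-breaking rule. For an unknown $\mathbf w\in\mathbb R^n_{>0}$, the query $(\mathbf P,\mathbf Q)$ returns $\operatorname{sign}(\mathbf w^\top\mathbf x^*(\mathbf P)-\mathbf w^\top\mathbf x^*(\mathbf Q))$.

\begin{definition}[Recovery in $T$ Rounds]
An algorithm \emph{recovers} $\mathbf v$ if it outputs a positive multiple of $\mathbf v$. It uses $T$ \emph{rounds} if it submits its queries in at most $T$ batches, each chosen using only the answers to earlier batches. It is \emph{non-adaptive} if $T=1$.
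\end{definition}

Put $B=\max_r b_r$. Our algorithms act as if every capacity were $B$, which is achieved by multiplying row $r$ of each queried matrix by $b_r/B$.

\begin{remark}
The capacity condition in~\cite{BBDM} concerns $\min_r b_r$, because only one row is used there. A row of capacity at least $n$ excludes no bundle, so we need a condition on every row that we use. If only some rows meet our conditions, set the others to zero and let $m$ count the rest.
\end{remark}

Every ratio $v_i/v_j$ has denominator at most $1/\delta$. An interval of length less than $\delta^2$ contains at most one such fraction, and continued fractions find it in polynomial time~\cite[Chapter 6]{Schrijver}. It therefore suffices to locate the ratios within such intervals.

\section{Reading Many Digits in One Round}
This section develops the tools common to both algorithms.

\subsection{Testing the Support of a Covering Program}\label{sec:support}
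Let $J_1,\dots,J_N\subseteq[n]$ be disjoint \emph{blocks} with integer \emph{quotas} $0\le q_j<|J_j|$, and put $n_j=|J_j|-q_j$. The \emph{marginal item} of block $j$ is its $(q_j+1)$-th least valuable item, and the \emph{value} $\mu_j$ of the block is the value of that item. We regard a single item as a block with quota zero. Larger blocks are needed only in Section~\ref{sec:nonadaptive}.

For $\mathbf A\in\mathbb Q_{\ge0}^{d\times N}$ and $\mathbf h\in\mathbb Q^d$, consider the covering program
\begin{equation}\label{eq:cover}
\min\{\bmu^\top\mathbf z:\ \mathbf A\mathbf z\ge\mathbf h,\ \mathbf z\ge\mathbf0\}.
\end{equation}

\begin{definition}[Admissible Programs]
Program~\eqref{eq:cover} is \emph{admissible} if
\begin{enumerate}
\item[(i)] every row $r$ satisfies $\sum_j n_jA_{rj}>B\max_jA_{rj}$;
\item[(ii)] $n_j\ge B$ whenever $q_j>0$; and
\item[(iii)] $d+|\{j:q_j>0\}|\le m$.
\end{enumerate}
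\end{definition}

An admissible program has no zero row and has positive costs, so its optimal face is a nonempty polytope. Let $\mathbf z^*$ be the lexicographically smallest point of that face. It is a vertex of the feasible region, and it does not change when $\bmu$ is rescaled.

\begin{lemma}\label{lem:support}
Given an admissible program and a set $S\subseteq[N]$, one can construct in polynomial time, without knowing $\mathbf v$, a query whose answer is nonzero if and only if $z_j^*>0$ for some $j\in S$.
\end{lemma}

\begin{proof}
For a small $\theta>0$, let $c_j=1+\theta^j$. Let $c_j'=c_j+\theta^{N+1}$ for $j\in S$, and $c'_j=c_j$ otherwise. The vertices of~\eqref{eq:cover} have polynomial bit length, and each $\mu_j$ lies on the $\delta$-grid. So the nonzero differences between the costs or coordinates of two vertices have magnitude between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. We can therefore choose $\theta=2^{-\mathrm{poly}}$, independently of $\mathbf v$, so that both $\sum_jc_j\mu_jz_j$ and $\sum_jc_j'\mu_jz_j$ order the vertices lexicographically by $(\bmu^\top\mathbf z,z_1,\dots,z_N)$. Both objectives then have the unique minimizer $\mathbf z^*$.

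Put $\widetilde A_{rj}=A_{rj}/c_j$. With $\widetilde{\mathbf A}$ in place of $\mathbf A$, program~\eqref{eq:cover} has the unique optimum $(c_jz_j^*)_j$. For a small $\sigma>0$, define the first $d$ rows of a packing matrix by
\[
P_{ri}=\frac{B\,\widetilde A_{rj}}{\sum_l n_l\widetilde A_{rl}-\sigma h_r}\qquad(i\in J_j).
\]
For each block with $q_j>0$, add a row with entry $B/n_j$ on every item of $J_j$. All other entries are zero. By admissibility, there are at most $m$ rows, and the entries lie in $[0,1]$ once $\theta$ and $\sigma$ are small enough. We also take $\sigma$ so small that $3\sigma z_j\le1$ at every vertex of~\eqref{eq:cover}. Polynomial bit length suffices for these choices.

Items outside the blocks have zero columns and are fully packed. Given $\mathbf x\in[0,1]^n$, define $\mathbf z$ by $\sum_{i\in J_j}x_i=n_j-\sigma z_j$. The packing constraints say exactly that $\widetilde{\mathbf A}\mathbf z\ge\mathbf h$ and $\mathbf z\ge\mathbf0$. Moreover,
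\[
\sum_{i\in J_j}v_ix_i\ \le\ \mu_j(n_j-\sigma z_j)+\sum_{i\in J_j}\max\{v_i-\mu_j,0\}.
\]
Equality holds exactly when the items of value above $\mu_j$ are fully packed and those of value below $\mu_j$ are unpacked. Hence $\mathbf x^*(\mathbf P)$ is unique. It attains equality in every block, and it packs the marginal item of block $j$ to extent $1-\sigma c_jz_j^*$.

Construct $\mathbf Q$ in the same way from $\mathbf c'$, with the same $\sigma$. The difference $\mathbf x^*(\mathbf P)-\mathbf x^*(\mathbf Q)$ equals $\sigma\theta^{N+1}z_j^*$ on the marginal item of each block $j\in S$, and is zero elsewhere. Since $\mathbf w>\mathbf0$, the query $(\mathbf P,\mathbf Q)$ is as required.
\end{proof}

\begin{remark}
All our queries come from Lemma~\ref{lem:support}. The two optima are unique and coordinatewise ordered. Our algorithms thus work with any strictly increasing function of the bundle in place of $\mathbf w^\top\mathbf x$.
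\end{remark}

\subsection{Gauges}\label{sec:gauge}
Fix integers $K\ge1$ and $M\ge4$, and a rational $\eta\in(0,1/2]$. Set
\begin{equation}\label{eq:params}
D=\frac{24KM^2}{\eta},\qquad
\gamma=\frac{\eta}{4M^2D}=\frac{\eta^2}{96KM^4},\qquad
\lambda=\frac1{2M^2},\qquad
\rho=\Bigl(\frac2M\Bigr)^K.
\end{equation}

\begin{definition}[Gauge]
A \emph{gauge} consists of the following disjoint blocks:
\begin{itemize}
\item an \emph{anchor} $\circ$;
\item a \emph{target} $\star$, with an interval $(\alpha,\beta]$, where $0\le\alpha<\beta$;
\item \emph{rulers} $(k,a)$ for $k\in[K]$ and $a\in\{0,\dots,M\}$, with estimates $\pi_{k,a}>0$;
\item any number of \emph{idle} blocks.
\end{itemize}
Scale the values so that $\mu_\circ=1$, and define the ruler errors $u_{k,a}=(\mu_{k,a}/\pi_{k,a}-1)/\gamma$. The gauge is \emph{valid} if $\mu_\star\in(\alpha,\beta]$, every $|u_{k,a}|\le1/2$, and every idle block has value at least $1$.
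\end{definition}

We first describe the computation that the gauge is meant to perform. Let $\ell_a(t)=2at-a^2=t^2-(t-a)^2$. Starting from $t_0=M(\mu_\star-\alpha)/(\beta-\alpha)$, define for $k\in[K]$
\begin{gather}
E_k=\max_{a\text{ even}}\bigl(\ell_a(t_{k-1})-u_{k,a}\bigr),\qquad
O_k=\max_{a\text{ odd}}\bigl(\ell_a(t_{k-1})-u_{k,a}\bigr),\label{eq:max}\\
t_k=\frac M2+\frac M4(O_k-E_k).\label{eq:next}
\end{gather}
If the errors vanish, $t_{k-1}\mapsto t_k$ is a sawtooth with slopes $\pm M/2$. In general, every point of $[0,M]$ is within distance one of both an even and an odd index. So if $t_{k-1}\in[0,M]$ and the errors are at most $1/2$ in absolute value, then $E_k$ and $O_k$ both lie in $[t_{k-1}^2-3/2,\ t_{k-1}^2+1/2]$. By induction from $t_0\in[0,M]$,
\begin{equation}\label{eq:range}
t_k\in[0,M]\quad\text{and}\quad|E_k|,|O_k|\le2M^2\qquad\text{for all }k\in[K].
\end{equation}
Write $\mathbf s^*$ for the resulting point $(t_0,E_1,O_1,\dots,E_K,O_K)$.

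We now build a covering program that does not depend on the unknown values. Regard $\mathbf s=(t_0,E_1,O_1,\dots,E_K,O_K)$ as a variable in $\mathbb R\times\mathbb R^{2K}$, and regard $t_1,\dots,t_K$ as the affine functions of $\mathbf s$ given by~\eqref{eq:next}. Assign an affine function to each block:
\begin{gather*}
f_\circ=1,\qquad f_\star=\alpha+(\beta-\alpha)t_0/M,\qquad f_j=1-\eta\quad(j\text{ idle}),\\
f_{k,a}=\pi_{k,a}\bigl(1+\gamma(\ell_a(t_{k-1})-X_{k,a})\bigr).
\end{gather*}
Here $X_{k,a}$ is $E_k$ for even $a$ and $O_k$ for odd $a$. Also put
\[
g=H+t_0-\sum_{k=1}^K\lambda^k(E_k+O_k),\qquad H=1+\frac1\gamma+\frac{M\alpha}{\beta-\alpha}.
\]
Let $\Delta$ be the simplex whose $2K+2$ vertices $\mathbf s^r$ are
\[
((1+\eta)M,\mathbf0),\qquad(0,D\mathbf e_1),\ \dots,\ (0,D\mathbf e_{2K}),\qquad(0,-D\mathbf1).
\]
The \emph{program of the gauge} is~\eqref{eq:cover} with one row for each vertex:
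\[
A_{rj}=f_j(\mathbf s^r),\qquad h_r=g(\mathbf s^r).
\]

\begin{lemma}\label{lem:entries}
The target's column has entries in $[\alpha,(1+\eta)\beta]$. The column of ruler $(k,a)$ has entries in $[(1-\eta)\pi_{k,a},(1+\eta)\pi_{k,a}]$. If the gauge is valid, then $\mathbf s^*$ is in the interior of $\Delta$.
\end{lemma}

\begin{proof}
The target's entries are $\alpha$ and $\beta+\eta(\beta-\alpha)$. At every vertex of $\Delta$ we have $|t_{k-1}|\le MD$ and $|X_{k,a}|\le D$. Therefore
\[
|\ell_a(t_{k-1})-X_{k,a}|\le2M^2D+M^2+D\le4M^2D=\eta/\gamma,
\]
which gives the bound for rulers.

Write $\mathbf s^*=(t_0,\boldsymbol\xi)$. Its barycentric coordinate at the first vertex is $p=t_0/((1+\eta)M)>0$, and $1-p\ge\eta/2$. The coordinate at the last vertex is $y_-=(1-p-\sum_i\xi_i/D)/(2K+1)$, and the others are $y_-+\xi_i/D$. By~\eqref{eq:range}, each of these, multiplied by $2K+1$, is at least
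\[
\frac\eta2-(4K+1)\frac{2M^2}{D}\ \ge\ \frac\eta2-\frac{5\eta}{12}\ >\ 0.\qedhere
\]
\end{proof}

The next lemma shows that the optimal vertex records the choices made in~\eqref{eq:max}.

\begin{lemma}\label{lem:vertex}
Let $\mathbf z^*$ be the optimal vertex of the program of a valid gauge. For each $k\in[K]$, the coordinate $z^*_{k,a}$ is positive for exactly one even index $e_k$ and exactly one odd index $o_k$. These indices attain the maxima in~\eqref{eq:max}.
\end{lemma}

\begin{proof}
The dual program is $\max\{\mathbf h^\top\mathbf y:\mathbf A^\top\mathbf y\le\bmu,\ \mathbf y\ge\mathbf0\}$. Let $\mathbf y^*>\mathbf0$ be the barycentric coordinates of $\mathbf s^*$, so that $(\mathbf A^\top\mathbf y^*)_j=f_j(\mathbf s^*)$. For a ruler, the inequality $f_{k,a}\le\mu_{k,a}$ is equivalent to $\ell_a(t_{k-1})-u_{k,a}\le X_{k,a}$. Thus $\mathbf y^*$ is dual feasible. Its tight constraints are those of the anchor, the target, and the rulers attaining the maxima in~\eqref{eq:max}.

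Consider vectors $\mathbf z\ge\mathbf0$ that are supported on these tight blocks and satisfy $\mathbf A\mathbf z=\mathbf h$. An affine function is determined by its values at the vertices of $\Delta$. So $\mathbf A\mathbf z=\mathbf h$ is equivalent to the identity $\sum_jz_jf_j=g$. Put
\[
\zeta_{k,a}=\gamma\pi_{k,a}z_{k,a},\qquad W_k=\sum_a2a\,\zeta_{k,a},\qquad W_{K+1}=0.
\]
Comparing the coefficients of $E_k$, $O_k$, and $t_0$, and then the constant terms, the identity becomes
\begin{gather}
\sum_{a\text{ even}}\zeta_{k,a}=\lambda^k-\frac M4W_{k+1},\qquad
\sum_{a\text{ odd}}\zeta_{k,a}=\lambda^k+\frac M4W_{k+1},\label{eq:mass}\\
\frac{\beta-\alpha}{M}z_\star=1-W_1,\qquad
z_\circ=H-\alpha z_\star-\sum_{k,a}z_{k,a}f_{k,a}(\mathbf0).\label{eq:rest}
\end{gather}
A nonnegative solution of~\eqref{eq:mass} at level $k$ has $\sum_a\zeta_{k,a}=2\lambda^k$, and hence $0\le W_k\le4M\lambda^k$. This gives $MW_k/4\le\lambda^{k-1}/2$, so both right-hand sides at level $k-1$ are positive. We can therefore solve~\eqref{eq:mass} for $k=K,\dots,1$, placing each required sum on one maximizer of the appropriate parity.

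For every nonnegative solution of~\eqref{eq:mass}, we have $0\le W_1\le2/M<1$. Thus~\eqref{eq:rest} gives $0<z_\star\le M/(\beta-\alpha)$. Since $\mathbf0\in\Delta$, Lemma~\ref{lem:entries} gives $f_{k,a}(\mathbf0)\le2\pi_{k,a}$. The last sum in~\eqref{eq:rest} is then at most $(4/\gamma)\sum_k\lambda^k\le1/\gamma$, and so $z_\circ\ge1$.

A vector $\mathbf z$ of the required kind therefore exists, and complementary slackness shows that $\mathbf y^*$ is dual optimal. As $\mathbf y^*>\mathbf0$, every primal optimum is of this kind. By the preceding calculations, the support of $\mathbf z^*$ contains the anchor, the target, and a maximizer of each parity at each level. These are $2K+2$ coordinates. A vertex of a covering program with $2K+2$ rows has at most that many positive coordinates, which completes the proof.
\end{proof}

We call $(e_k,o_k)_{k\in[K]}$ the \emph{reading} of the gauge.

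\begin{corollary}\label{cor:read}
If a gauge is valid and its program is admissible, then its reading can be obtained with $2K\lceil\log(M+1)\rceil$ non-adaptive queries.
\end{corollary}

\begin{proof}
For each level, parity, and bit position, apply Lemma~\ref{lem:support} to the rulers of that level and parity whose index has a one in that position. The answers are the binary digits of $e_k$ and $o_k$.
\end{proof}

\subsection{Decoding with Unknown Rulers}\label{sec:decode}
Call a vector $\bmu$ with $\mu_\circ=1$ \emph{consistent} with a reading if $\alpha\le\mu_\star\le\beta$, all $|u_{k,a}|\le1/2$, and the indices of the reading attain the maxima in~\eqref{eq:max}. The true values are consistent with the reading of a valid gauge. Once the indices are fixed, each $t_k$ is an affine function of $\bmu$. Consistency is therefore an explicit system of linear inequalities of polynomial size.

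\begin{lemma}\label{lem:one}
Let $\bmu$ and $\bmu'$ be consistent with the same reading, and let $U=\max_{k,a}|u_{k,a}-u'_{k,a}|$. Then $|\mu_\star-\mu'_\star|\le(\beta-\alpha)(U/2+\rho)$.
\end{lemma}

\begin{proof}
For both vectors,
\[
O_k-E_k=2(o_k-e_k)t_{k-1}+e_k^2-o_k^2+u_{k,e_k}-u_{k,o_k}.
\]
Let $d_k=|t_k-t'_k|$. Since $|o_k-e_k|\ge1$, equation~\eqref{eq:next} gives $d_k\ge(M/2)(d_{k-1}-U)$. Equivalently, $d_{k-1}\le U+(2/M)d_k$. By~\eqref{eq:range} we have $d_K\le M$, so $d_0\le2U+M\rho$. Multiplying by $(\beta-\alpha)/M$ and using $M\ge4$ proves the lemma.
\end{proof}

On its own, then, one reading is limited by the accuracy of its rulers. The next lemma removes this limitation by measuring the rulers against each other.

\begin{lemma}\label{lem:calibrate}
Let $\mathcal R$ be a pool of blocks with estimates $\pi_j$. Consider gauges that have a common anchor and common parameters, and whose rulers come from $\mathcal R$ with these estimates. Suppose that every $j\in\mathcal R$ is the target of one of the gauges, with an interval of length at most $\gamma\pi_j$. If $\bmu$ and $\bmu'$ are consistent with all the readings, then every gauge satisfies
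\[
|\mu_\star-\mu'_\star|\le2\rho(\beta-\alpha),
\]
whether or not its target lies in $\mathcal R$.
\end{lemma}

\begin{proof}
Let $U^*=\max_{j\in\mathcal R}|\mu_j-\mu'_j|/(\gamma\pi_j)$. Every gauge has $U\le U^*$. Apply Lemma~\ref{lem:one} to the gauge whose target attains this maximum. We obtain $U^*\le U^*/2+\rho$, so $U^*\le2\rho$. Applying Lemma~\ref{lem:one} again, to an arbitrary gauge, gives the claim.
\end{proof}

Consequently, two linear programs for each target compute an interval of length at most $2\rho(\beta-\alpha)$ that contains its value. They minimize and maximize its coordinate over the consistent vectors.

\section{Recovery in Few Rounds}
The main result of this section is the following upper bound.

\begin{theorem}\label{thm:upper}
Suppose that $1\le m\le n$ and $B\le(n-1)v_{\min}/v_{\max}$. A deterministic polynomial-time algorithm recovers $\mathbf v$ in
\[
O\Bigl(1+\frac{L}{m\log(2n/m)}\Bigr)
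\]
rounds. It makes $O(nL)$ queries if $m\ge4$, and $O(n^{3/2}L)$ queries if $m\le3$.
\end{theorem}

The algorithm has three phases. The first finds an anchor and the order of magnitude of every value. The second estimates a small pool of rulers to inverse-polynomial accuracy. The third reads the remaining digits with gauges.

Throughout this section, the blocks are the $n$ individual items. We rescale so that $v_{\min}=1$, and set
\[
\eta=\frac1{2n},\qquad\kappa=\min\Bigl\{\frac{n-1}{B},\frac1\delta\Bigr\}.
\]
All values then lie in $[1,\kappa]$.

\subsection{Admissibility and Threshold Tests}
\begin{lemma}\label{lem:flat}
Every covering program on the $n$ items with at most $m$ rows and with entries in $[1-\eta,(1+\eta)\kappa]$ is admissible.
\end{lemma}

\begin{proof}
Only condition (i) needs checking. If $a$ is the largest entry of a row, then the row sum is at least $a+(n-1)(1-\eta)$. This exceeds $Ba$ when $B\le1$. When $B>1$, we use $B<n$ to obtain
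\[
(B-1)a\le\Bigl(1-\frac1B\Bigr)(1+\eta)(n-1)<(1-2\eta)(1+\eta)(n-1)<(1-\eta)(n-1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:threshold}
For any item $i$ and rational $t\in[1,\kappa]$, one query using one row decides whether $v_i\le t$.
\end{lemma}

\begin{proof}
Choose $t'\in(t,t+\eta]$ so that $(t,t']$ contains no fraction with denominator at most $1/\delta$. Take the single row $\mathbf1+(t'-1)\mathbf e_i$, with right-hand side $1$. It is admissible by Lemma~\ref{lem:flat}, and its optima are supported on the items minimizing $v_j/A_{1j}$. If $v_i\le t$, then $v_i/t'<1$, so $i$ is the unique minimizer. If $v_i>t$, then $v_i/t'>1$, while the least valuable item has ratio $1$. Lemma~\ref{lem:support} with $S=\{i\}$ distinguishes the two cases.
\end{proof}

\subsection{The Algorithm}
Assume that $m\ge4$ and $n\ge2^{13}$. Let
\[
K_0=\min\{\lfloor m/2\rfloor-1,\ \lfloor n/2^{13}\rfloor\},
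\]
let $M$ be the largest power of two not exceeding $\sqrt{n/K_0}$, and put $K=\min\{K_0,\lceil7L/\log M\rceil\}$. These choices give $M\ge64$ and $2K+2\le m$, as well as
\begin{equation}\label{eq:sizes}
K_0\log M=\Omega(m\log(2n/m)),\qquad K\log M=O(L),\qquad K(M+1)+1\le2\sqrt{nK}<n-1.
\end{equation}
Let $\gamma$ and $\rho$ be as in~\eqref{eq:params}. For each item $i$ other than the anchor, Algorithm~\ref{alg:main} maintains an interval $I_i=(\alpha_i,\beta_i]\subseteq[1,\kappa]$ containing $v_i$.

\begin{algorithm}[ht]
\caption{Recovering the values in few rounds}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Phase 1.} In one round, test $v_i\le t$ for every $i$ and every $t\in\{1,2,4,\dots\}\cap[1,\kappa]$. This identifies the least valuable item, which is the anchor. It also gives intervals with $\beta_i\le2\alpha_i$ for all other items.
\State \textbf{Phase 2.} Fix a pool $\mathcal R$ of $K(M+1)+1$ items other than the anchor. In each of ten rounds, split every $I_j$, $j\in\mathcal R$, into $\lceil\sqrt n\rceil$ equal parts, and use threshold tests to keep the part containing $v_j$.
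\State \textbf{Phase 3.}
\For{$\lfloor6L/(K\log M)\rfloor+1$ rounds}
\State For each item $i$ other than the anchor, form a gauge with target $i$ and interval $I_i$. Take its rulers from $\mathcal R\setminus\{i\}$, with $\pi_j=\alpha_j$. All remaining items are idle.
\State Read all these gauges in parallel.
\State For each $i$, compute the range of its coordinate over the consistent vectors. Among the $1/\rho$ equal half-open parts of $I_i$, keep the union of those meeting this range.
\EndFor
\State Return $1$ for the anchor and, for every other $i$, the fraction in $I_i$ with denominator at most $1/\delta$.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
If $m\le3$ or $n<2^{13}$, run an $\lceil\sqrt n\rceil$-ary search on all items in parallel, using Lemma~\ref{lem:threshold}. This takes $O(1+L/\log n)$ rounds and $O(n^{3/2}L)$ queries, which proves the theorem in these cases. Otherwise, run Algorithm~\ref{alg:main}.

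\medskip\noindent{\bf Correctness.}
Since $KM^4\le n^2$, we have $\gamma/2\ge1/(768n^4)\ge n^{-5}$. Hence, after Phase 2, every $j\in\mathcal R$ satisfies $\beta_j-\alpha_j\le\gamma\alpha_j/2$. This remains true as the intervals shrink. All gauges in Phase 3 are therefore valid, and they meet the hypotheses of Lemma~\ref{lem:calibrate}. Their programs are admissible by Lemmas~\ref{lem:entries} and~\ref{lem:flat}, so Corollary~\ref{cor:read} supplies their readings.

By Lemma~\ref{lem:calibrate}, the range computed for item $i$ contains $v_i$ and has length at most $2\rho|I_i|$. It meets at most three consecutive parts of $I_i$. Each round thus multiplies $|I_i|$ by at most
\[
3\rho\le(6/M)^K\le M^{-K/2}.
\]
The initial lengths are at most $\kappa\le2^L$. The final lengths are therefore less than $2^{-2L}\le\delta^2$, and the output is correct.

\medskip\noindent{\bf Complexity.}
The first two phases take eleven rounds. They make $O(nL)$ and $O(\sqrt{nK}\cdot\sqrt n)=O(nL)$ queries, respectively. If $K<K_0$, then Phase 3 has one round. Otherwise, by~\eqref{eq:sizes}, it has $O(1+L/(m\log(2n/m)))$ rounds. Each of its rounds makes $O(nK\log M)$ queries, for a total of $O(nL+nK\log M)=O(nL)$.

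Finally, $1/\rho$ is an integer, and each subdivision adds $O(K\log M)$ bits to the endpoints. The parts to be kept are found by rounding, without listing them. All numbers have polynomial bit length, and the algorithm runs in polynomial time.
\end{proof}

\section{Non-Adaptive Recovery}\label{sec:nonadaptive}
With enough rows, Phase 3 needs only one round. The earlier phases serve to find rulers whose values are roughly known relative to an anchor. This section obtains such rulers without making any queries.

\begin{theorem}\label{thm:nonadaptive}
There is an absolute constant $C$ with the following property. Suppose that
\[
n\ge CL^6,\qquad m\ge21L+18,\qquad B\le\min\Bigl\{\frac n{16}\cdot\frac{v_{\min}}{v_{\max}},\ \frac n{CL}\Bigr\}.
\]
Then a randomized non-adaptive polynomial-time algorithm recovers $\mathbf v$ with probability at least $0.9$, using $O(nL)$ queries.
\end{theorem}

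In this section, we take $M=4$, $\eta=1/2$, and $K=3L+2$. Thus $\rho=2^{-K}$ and $\gamma=\Theta(1/L)$.

\subsection{Random Blocks of Nearly Equal Value}
Put
\[
N=5K+2,\qquad s=\lfloor n/N\rfloor,\qquad G=\lceil100L/\gamma\rceil,\qquad\nu=\lfloor n/(2G)\rfloor.
\]
Take consecutive blocks $J_1,\dots,J_N$ of size $s$ from a uniformly random permutation of the items. Independently, choose $l\in[G]$ uniformly, and give every block the quota
\[
q=\lfloor s(l-\tfrac12)\nu/n\rfloor\le s/2.
\]
The quota is random so that it is unlikely to fall at a gap in the sorted values.

\begin{lemma}\label{lem:blocks}
If $C$ is large enough, then with probability at least $0.95$ the block values satisfy $\mu_j/\mu_{j'}\le1+\gamma/4$ for all $j,j'\in[N]$.
\end{lemma}

\begin{proof}
Rank the items in increasing order of value. For $l'\in[G]$, let window $l'$ consist of the ranks $(l'-1)\nu+1,\dots,l'\nu$. The \emph{spread} of a window is the ratio of its largest value to its smallest. The product of the $G$ spreads is at most $v_{\max}/v_{\min}\le2^L$. Since $1+\gamma/4\ge2^{\gamma/4}$, at most $4L/\gamma$ windows have spread above $1+\gamma/4$. Window $l$ is one of them with probability at most $0.04$.

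Now fix $l$ and a block. Its marginal item lies outside window $l$ only if the block has at least $q+1$ items of rank at most $(l-1)\nu$, or at most $q$ items of rank at most $l\nu$. These two counts are hypergeometric, with means $s(l-1)\nu/n$ and $sl\nu/n$. Each event requires a deviation of at least $s\nu/(2n)\ge s/(8G)$.

For a sample of size $s$ drawn without replacement, Hoeffding's inequality~\cite{Hoeffding} bounds the probability of a one-sided deviation of $\varepsilon s$ by $e^{-2\varepsilon^2s}$. Hence some marginal item misses the window with probability at most $2Ne^{-s/(32G^2)}$. We have $N=O(L)$ and $s/G^2=\Omega(n/L^5)=\Omega(CL)$. For large $C$, this probability is at most $0.01$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonadaptive}}
\begin{proof}
Let $\kappa=\min\{n/(16B),1/\delta\}$. Then $\kappa\ge v_{\max}/v_{\min}$, and $\kappa\ge2$ for large $C$. For each $c\in\{1,2\}$, take $J_c$ as the anchor. The other $5K+1$ blocks form the pool, all with estimate $\pi_j=1$. Form the following gauges, with no idle blocks.
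\begin{enumerate}
\item[(a)] Each pool block is the target of a gauge with interval $(1-\gamma/2,1+\gamma/2]$. Its rulers are the other $5K$ pool blocks.
\item[(b)] Each item $i\notin J_c$ is the target of a gauge with interval $(0,\kappa]$. Its rulers are $5K$ pool blocks that do not contain $i$.
\end{enumerate}
The algorithm submits, in one batch, the queries of Corollary~\ref{cor:read} for all these gauges. There are $O(n)$ gauges, each with $6K$ queries, giving $O(nL)$ queries in total.

We first check admissibility. By Lemma~\ref{lem:entries}, every entry lies in $[0,3\kappa/2]$, and the entries of the anchor and the rulers are at least $1/2$. Each of these $N-1$ blocks has $n_j\ge s/2$. So every row satisfies
\[
\sum_jn_jA_{rj}\ \ge\ \frac{(N-1)s}{4}\ \ge\ \frac n8\ >\ \frac{3n}{32}\ \ge\ B\max_jA_{rj}.
\]
A block with positive quota has $n_j\ge s/2\ge n/(4N)\ge B$ for large $C$. The number of rows required is at most $2K+2+N=21L+18$. Thus all the programs are admissible.

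Assume now the event of Lemma~\ref{lem:blocks}. All the gauges are then valid. For each $c$, they meet the hypotheses of Lemma~\ref{lem:calibrate}, where block values and item values are treated as separate unknowns. Linear programming therefore locates each $v_i/\mu_c$, for $i\notin J_c$, within an interval of length at most
\[
2\rho\kappa\le2^{1-K+L}=2^{-2L-1}<\delta^2.
\]
Since $\mu_c$ is the value of an item, this determines $v_i/\mu_c$ exactly. Every item lies outside $J_1$ or outside $J_2$, and any item of $J_3$ yields $\mu_2/\mu_1$. We thus obtain $\mathbf v/\mu_1$ in polynomial time.
\end{proof}

\section{Lower Bound on the Number of Rounds}
We show that, with few rows, the answer to a query changes only a limited number of times as one value varies. The hard instances have all values in $[1-1/(2n),1]$. For $B\le n-2$, they satisfy the capacity conditions of both Theorem~\ref{thm:upper} and~\cite{BBDM}. For $B\le\min\{n/32,n/(CL)\}$, they also satisfy that of Theorem~\ref{thm:nonadaptive}. We let the oracle break ties by choosing the lexicographically largest optimum.

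\begin{theorem}\label{thm:lower}
Let $n\ge4$ and $\delta\le n^{-3}$, and put $\Pi=(n+1)\binom{n+m}{m}$. Let $\mathbf w$ be any fixed positive vector, or let $\mathbf w=\mathbf v$. Suppose that a randomized algorithm with $T$ rounds and at most $Q$ queries recovers every instance with values in $[1-1/(2n),1]$ with probability at least $2/3$. Then
\begin{equation}\label{eq:lower}
\Bigl(1+\frac{12\Pi Q}{T}\Bigr)^T\ge\frac1{6n\delta},
\end{equation}
even if each query also reveals both optimal solutions. In particular:
\begin{enumerate}
\item[(i)] if $m\le n$ and $Q\le n^{O(1)}L$, then $T=\Omega\bigl(1+L/(m\log(2n/m))\bigr)$;
\item[(ii)] if $m=1$ and $T=1$, then $Q=\Omega(2^L/n^3)$.
\end{enumerate}
\end{theorem}

\subsection{Breakpoints of a Packing Program}
\begin{lemma}\label{lem:breakpoints}
Fix $\mathbf P$ and $v_2,\dots,v_n$, and let $v_1=t$ vary. There are at most $\Pi-1$ points such that $\mathbf x^*(\mathbf P)$ is constant on each open interval left by their removal.
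\end{lemma}

\begin{proof}
By duality, the optimal value is $\phi(t)=\min_{\mathbf y\ge\mathbf0}F(\mathbf y,t)$, where
\[
F(\mathbf y,t)=\mathbf b^\top\mathbf y+\sum_{j=1}^n\max\{v_j-(\mathbf P^\top\mathbf y)_j,\,0\}.
\]
For fixed $t$, the minimum is attained at a vertex of the arrangement in $\mathbb R^m$ defined by the $m$ equations $y_r=0$ and the $n$ equations $(\mathbf P^\top\mathbf y)_j=v_j$. Each choice of $m$ independent equations gives a point $\mathbf y(t)$ that is affine in $t$. For that choice, $F(\mathbf y(t),t)$ has at most $n+1$ linear pieces. The graph of $\phi$ is therefore contained in a union of $\Pi$ lines. As $\phi$ is convex, it has at most $\Pi$ pieces.

Suppose that $\mathbf x$ is optimal at an interior point of a piece. Its objective value is affine in $t$, is at most $\phi$, and equals $\phi$ at that point. It thus equals $\phi$ on the whole piece. So the optimal face, and hence $\mathbf x^*(\mathbf P)$, is constant on the interior of each piece.
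\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix distinct grid values $v_2,\dots,v_n$ in $[1-1/(2n),1]$. Choose $v_1=t$ uniformly among the remaining grid points of this interval. There are at least $1/(2n\delta)-n\ge1/(4n\delta)$ choices, and no two give proportional vectors. By averaging, we may fix the algorithm's random bits so that it succeeds on at least two thirds of them.

For one query, Lemma~\ref{lem:breakpoints} divides the range of $t$ into at most $4\Pi$ points and intervals on which both optimal solutions are constant. On each of them, the comparison is the sign of an affine function of $t$. Hence the whole response is constant on each of at most $12\Pi$ intervals, counting points as intervals. A batch of $q$ queries divides the current interval into at most $1+12\Pi q$ intervals on which all responses are constant.

These intervals form a tree of depth at most $T$, and the output is constant on each leaf. By induction on the depth, the number of leaves is at most the largest product $\prod_i(1+12\Pi q_i)$ along a path. Since $\sum_iq_i\le Q$, the AM--GM inequality bounds this by $(1+12\Pi Q/T)^T$. The algorithm is correct for at most one choice of $t$ in each leaf. This proves~\eqref{eq:lower}.

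Our assumptions give $\log(1/(6n\delta))=\Omega(L)$. For (i), let $Q\le n^cL$ and $x=L/T$. Taking logarithms in~\eqref{eq:lower} gives
\[
x=O\bigl(\log(12\Pi n^c)+\log(1+x)\bigr).
\]
As $\Pi>n$, it follows that $x=O(\log\Pi)$. For $m\le n$, we have $\binom{n+m}{m}\le(2en/m)^m$, so $\log\Pi=O(m\log(2n/m))$. Together with $T\ge1$, this proves (i). For (ii), substitute $\Pi=(n+1)^2$ and $T=1$ in~\eqref{eq:lower}.
\end{proof}

\begin{remark}
The $\Omega(nL)$ lower bound of~\cite{BBDM} on comparison queries also holds for these instances. With $v_n$ fixed, there are at least $(4n\delta)^{-(n-1)}$ of them, whereas $Q$ comparisons have at most $3^Q$ outcomes. So the $O(nL)$ query bounds in Theorems~\ref{thm:upper} and~\ref{thm:nonadaptive} are optimal for $\delta\le n^{-3}$ and $B\le n-2$.
\end{remark}

\section{Conclusion and Future Work}
Additional rows cannot reduce the number of comparisons below $\Omega(nL)$, but they allow those comparisons to be made in parallel. Under the stated conditions on capacities and resolution, $m\le n$ rows yield $\Theta(m\log(2n/m))$ bits of every value per round, until the values are known.

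Several questions remain. For $m>n$, our upper bound uses only $n$ rows and need not match~\eqref{eq:lower}. For one round with polynomially many queries, we use $O(L)$ rows, while our lower bound requires only $\Omega(L/\log n)$; we also do not know how far the condition $n\ge CL^6$ can be relaxed. Finally, our queries have polynomial bit length, but the bundles they compare can be exponentially close. It would be interesting to know whether rows still replace rounds when the oracle can detect only inverse-polynomial differences.

\end{document}
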